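# Accelerated Convergence of an Observer with Time-Varying Gain for an Infinite-Dimensional Oscillating System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a Luenberger-type observer for infinitely many oscillators can converge when its scalar gain is a nonnegative function of time. The frequencies $\omega_j$ satisfy a gap condition, the coefficients of the scalar output are of exact order $\omega_j^{-\alpha/2}$, and the initial errors are bounded in the graph norm. A constant gain then gives the rate $t^{-1/\alpha}$. We construct an unbounded gain that gives $t^{-1/(\alpha-1)}$ for $\alpha>1$, $e^{-\sqrt t/K}$ for $\alpha=1$, and $e^{-t/K}$ for $\alpha<1$. We also prove lower bounds valid for all nonnegative locally integrable gains. They show that the first rate is optimal for $1<\alpha\le4$. For $\alpha=1$ and frequencies of Euler–Bernoulli type, the exponent $\sqrt t$ is optimal up to a constant factor.

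**Keywords:** infinite-dimensional control system, observer, time-varying gain, decay rate, overdamping.

**MSC:** 93B53, 93C25, 93D20.

## 1 Introduction

The present work concerns the observer for flexible structures proposed by Zuyev and Kalosha [12]. It has a single design parameter, a scalar gain $\gamma>0$. According to [13], if the frequencies are separated and the output coefficients satisfy $|c_j|\gtrsim\omega_j^{-\alpha/2}$, then errors starting in the domain of the generator are $O(t^{-1/\alpha})$. The exponent is the same for every $\gamma$. We ask which rate can be reached when $\gamma$ is allowed to vary in time.

For constant gains, the rate is governed by the growth of the resolvent along the imaginary axis [1]. Chill, Paunonen, Seifert, Stahn and Tomilov [3] derive this growth from observability conditions and show that rescaling the damping does not change its order. Compact time-invariant feedback cannot make such a system exponentially stable [6]. Designs for rapid stabilization, such as [8], therefore require an unbounded operator or a different norm in the present setting. Polynomial rates also arise in the linear-quadratic problem for these oscillators [14].

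The closest work on time-dependent coefficients is that of Ghisi, Gobbino and Haraux [5]. They show that a pulsating $\delta(t)$ in the equation $\ddot q+2\delta(t)\dot q+Aq=0$ outperforms every constant, by treating the low modes one at a time. Their damping operator is the identity, so the modes decouple. Here it has rank one, and an oscillating gain moves energy between the modes.

Our starting point is the approximation $\lambda_k^*$ of the eigenvalues found in [13, Section 3.2]. In the normalization of Section 2, for large $k$,

$$|\operatorname{Re}\lambda_k^*|\asymp c_k^2\,\frac{\gamma\,\omega_k^2}{\gamma^2+\omega_k^2}.$$

This is of order $c_k^2$ for fixed $\gamma$, but of order $\omega_kc_k^2$ for $\gamma\asymp\omega_k$. In the beam example of [13], the product $\omega_kc_k^2$ is constant. This suggests sweeping the gain repeatedly through the spectrum.

We prove that such sweeps improve the rate in that example from $1/t$ to $e^{-\sqrt t/K}$. We also prove that no nonnegative gain, however large or irregular, can improve more than the constant $K$. The lower bound is the harder part. It combines three ingredients:

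- a regularity estimate that is uniform over all gains;
- a bound on the total damping that a gain can distribute among the frequency bands;
- a counting argument showing that a typical mode exchanges little energy with the others.

The second ingredient resembles the Bode–Fano limit for matching networks [4]. Sum rules for time-varying loads are studied in [11].

Section 2 states the result for general $\alpha$. Section 3 develops the estimates for the error dynamics, and Section 4 completes the proof. Section 5 treats a hinged beam. Three auxiliary propositions are proved in the Appendix.

## 2 Problem statement and main result

Consider the system

$$\dot z=\tilde Az+BU,\qquad Y=Cz,\qquad z=(z',z'')\in H=\ell^2\times\ell^2 .$$

Here $\tilde Az=(\Omega z'',-\Omega z')$, $\Omega=\operatorname{diag}(\omega_1,\omega_2,\dots)$, $Cz=\sum_jc_jz_j'$ with real $c\in\ell^2$, and $BU$ is a known input term. The observer is

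$$\dot{\tilde z}=\tilde A\tilde z+BU+\gamma(t)\,\|c\|^{-2}C^*(Y-C\tilde z).$$

By a *gain* we mean a nonnegative function $\gamma\in L^1_{\rm loc}[0,\infty)$. Constant gains give the observer of [12, 13]. For the error $e=z-\tilde z$, put

$$E_\gamma(t)=\sup\{\|e(t)\|:\ e(0)\in D(\tilde A),\ \|\tilde Ae(0)\|\le1\}.$$

Complexification does not change $E_\gamma$. Set

$$x_{\pm j}=\frac{e_j'\mp ie_j''}{\sqrt2},\qquad \omega_{-j}=-\omega_j,\qquad b_{\pm j}=\frac{c_j}{\sqrt2\,\|c\|},\qquad \Lambda=\operatorname{diag}(\omega_l)_{l\ne0}.$$

Then $\|b\|=1$, and the error dynamics become

$$\dot x=i\Lambda x+bu,\qquad u=-\gamma(t)y,\qquad y=\langle x,b\rangle. \tag{2.1}$$

After changing signs of coordinates, we may assume $b_l\ge0$. Mild solutions satisfy

$$\|x(t)\|^2+2\int_0^t\gamma|y|^2=\|x(0)\|^2, \tag{2.2}$$

so $E_\gamma$ is nonincreasing.

**Theorem 2.1.** *Suppose that:*

- **(A1)** *$\omega_1>0$ and $\kappa\omega_j^\sigma\le\omega_{j+1}-\omega_j\le\omega_j/\kappa$ for all $j$, where $\kappa>0$ and $0\le\sigma<1$;*
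- **(A2)** *$\beta_1\le|c_j|\,\omega_j^{\alpha/2}\le\beta_2$ for all $j$, where $\beta_1,\beta_2>0$ and $\alpha+\sigma>1$.*

*Then the following statements hold with a constant $K$ depending only on the system.*

*(i) There is a continuous gain $\gamma_*$ such that, for $t\ge1$,*

$$E_{\gamma_*}(t)\le\begin{cases}K\,t^{-1/(\alpha-1)},&\alpha>1,\\ K\,e^{-\sqrt t/K},&\alpha=1,\\ K\,e^{-t/K},&\alpha<1.\end{cases}$$

*With this gain, $e(t)\to0$ for every $e(0)\in H$. If $\alpha\ge1$ and $e(0)\in D(\tilde A)$, the correction term stays bounded: $|u(t)|\le K\|\tilde Ae(0)\|$.*

*(ii) If $\alpha>1$, then for every gain and every $t\ge1$,*

$$E_\gamma(t)\ge K^{-1}t^{-1/\varkappa},\qquad \varkappa=\min\{\alpha-1,\ 1+\alpha/2\}.$$

*In particular, the rate in (i) is optimal for $1<\alpha\le4$.*

*(iii) Suppose in addition that*

- **(A3)** *$\alpha=1$ and $\omega_j=\vartheta(j+j_0)^2+O(1)$, where $\vartheta>0$ and $j_0\in\mathbb Q$.*

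*Then $E_\gamma(t)\ge e^{-K\sqrt t}$ for every gain and every $t\ge1$.*

Since $K$ is independent of $\gamma$, the lower bounds also cover gains tuned to a known final time. For $\alpha>4$, the exponents in (i) and (ii) differ. We make no claim of optimality in that range, for $\alpha<1$, or for $\alpha=1$ without (A3).

**Remark 2.1.** Let $\Gamma(t)=\int_0^t\gamma$, and let $\mathbf e_k$ denote the coordinate vectors. By (2.1),

$$e^{-i\omega_kT}x_k(T)-x_k(0)=b_k\int_0^Te^{-i\omega_kt}u(t)\,dt. \tag{2.3}$$

For $x(0)=\mathbf e_k$, this and (2.2) give $|x_k(T)|\ge1-b_k\sqrt{\Gamma(T)}$. Hence no bounded gain improves on $t^{-1/\alpha}$.

One may also replace $\gamma\|c\|^{-2}C^*$ by any fixed vector in $H$ for which the error semigroup is bounded. Variation of constants then gives $\|x(T)\|\ge1-O(Tb_k)$, so the rate is at best $t^{-2/\alpha}$. For $\alpha<2$, the scalar gain $\gamma_*$ outperforms all of these observers as well.

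## 3 Analysis of the error dynamics

Assumptions (A1) and (A2) are in force from now on. Constants in $\lesssim$ and $\asymp$ may depend on the system and on fixed exponents, but never on the gain. The letters $R,R',N$ denote numbers in $\{1,2,4,\dots\}$. Put

$$\mathcal J_1=(-2,2),\qquad \mathcal J_R=\{\xi:R\le|\xi|<2R\}\ \ (R\ge2),\qquad \mathcal B_R=\{l:\omega_l\in\mathcal J_R\}.$$

With $\nu=\alpha+\sigma-1>0$, the assumptions give

$$|\omega_l-\omega_k|\gtrsim|\omega_k|^\sigma\ \ (l\ne k),\qquad \#\mathcal B_R\lesssim R^{1-\sigma},\qquad \sum_{l\in\mathcal B_R}b_l^2\lesssim R^{-\nu}. \tag{3.1}$$

A hat denotes the Laplace transform at $s=r+i\xi$. For fixed $r$, we write $\|\cdot\|_R$ for the norm of $L^2(\mathcal J_R,d\xi)$. We also set $\langle\xi\rangle=1+|\xi|$.

We use the Montgomery–Vaughan inequality [9] and its dual. If real numbers $\xi_l$ are $d$-separated and $f$ is a Hilbert space valued function on an interval $I$, then

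$$\sum_l\Big\|\int_If(t)e^{i\xi_lt}dt\Big\|^2\le\Big(|I|+\frac{2\pi}d\Big)\int_I\|f\|^2. \tag{3.2}$$

### 3.1 The transfer function

The transfer function from $u$ to $y$ in (2.1) is $(1+M(s))/s$, where

$$M(s)=\sum_l\frac{i\omega_lb_l^2}{s-i\omega_l}.$$

Let $M_k$ be this sum with the term $l=k$ omitted.

**Proposition 3.1.** *Let $0<\rho<\min\{\nu,2\}$ and $r\ge0$, and let $\omega_k$ be a frequency nearest to $\xi$. Then $|\omega_k|\asymp\langle\xi\rangle$ and $|M_k(s)|\lesssim\langle\xi\rangle^{-\rho}$. Moreover, for every $k$,*

$$\Big|\sum_{l\ne k}\frac{b_l^2}{\omega_k-\omega_l}\Big|\lesssim|\omega_k|^{-1},\qquad \sum_{l\ne k}\frac{b_l^2}{(\omega_k-\omega_l)^2}\lesssim|\omega_k|^{-1-\sigma}. \tag{3.3}$$

*If $\alpha\ge1$ and $r\ge1$, then $\|M\|_R\lesssim R^{1/2-\eta}$, where $\eta=\min\{\nu/2,1/4\}$.*

### 3.2 Sweeping the gain

Let $P_N$ be the orthogonal projection onto the modes with $|\omega_l|<N$.

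**Lemma 3.1.** *There are $L\ge1$ and $\theta\in(0,1/2]$ with the following property. If $N\ge2$ and the gain rises from $1$ to $N$ on $[0,T]$ according to $\dot\gamma=\gamma^{2-\alpha}/L$, then*

$$\|x(T)\|^2\le(1-\theta)\|x(0)\|^2+\|(I-P_N)x(0)\|^2.$$

*Proof.* The implicit constants below do not depend on $L$. For $R<N$, let $I_R$ be the interval on which $R\le\gamma\le2R$. Its length satisfies $\tau_R\asymp LR^{\alpha-1}\gtrsim R^{-\sigma}$. Thus (3.2) holds on $I_R$ with constant $O(\tau_R)$ for the frequencies of $\mathcal B_R$ or of any higher band. With $D_R=\int_{I_R}\gamma|y|^2$, we have

$$\int_{I_R}|y|^2\le D_R/R,\qquad \int_{I_R}|u|^2\le2RD_R.$$

We use a cutoff in time, as in [2]. Choose a smooth $\chi\ge0$ supported in $I_R$, with $\int\chi=1$, $|\chi|\lesssim\tau_R^{-1}$ and $|\dot\chi|\lesssim\tau_R^{-2}$. For $k\in\mathcal B_R$, set

$$(X^k,\,Y_k,\,U_k,\,F^k)=\int e^{-i\omega_kt}(\chi x,\ \chi y,\ \chi u,\ \dot\chi x)\,dt.$$

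Integration by parts gives $i(\omega_k-\omega_l)X_l^k=b_lU_k+F_l^k$. Since $b_kX_k^k=Y_k-\sum_{l\ne k}b_lX_l^k$, estimate (3.3) yields

$$|X_k^k|^2\lesssim R^\alpha\big(|Y_k|^2+R^{-2}|U_k|^2+R^{-1-\sigma}\|F^k\|^2\big).$$

Summing by (3.2) and using $\|x(t)\|\le\|x(0)\|$, we obtain

$$\sum_{k\in\mathcal B_R}|X_k^k|^2\lesssim L^{-1}D_R+L^{-2}R^{-\nu}\|x(0)\|^2.$$

The number $X_k^k$ is an average of $e^{-i\omega_kt}x_k(t)$ over $I_R$. To compare it with $x_k(0)$, split the integral in (2.3) over the intervals $I_{R'}$ with $R'\le R$. By (3.2),

$$\Big(\sum_{k\in\mathcal B_R}|X_k^k-x_k(0)|^2\Big)^{1/2}\lesssim\sqrt L\sum_{R'\le R}(R'/R)^{\alpha/2}\sqrt{D_{R'}}.$$

Young's convolution inequality now gives

$$\|P_Nx(0)\|^2\le K_0L\sum_RD_R+K_0L^{-2}\|x(0)\|^2,$$

with $K_0\ge2$ independent of $L$ and $N$. Choose $L^2\ge2K_0$. The claim follows from (2.2), with $\theta=1/(K_0L)$. ∎

The next lemma controls the energy passed to modes that the sweep does not reach.

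**Lemma 3.2.** *Let $\gamma>0$ be continuous and piecewise $C^1$, with $\gamma(0)=1$ and $|\dot\gamma|\le\Theta\gamma$ on $[0,T]$. If $x(0)\in D(\Lambda)$, then*

$$\|\Lambda x(t)\|+|u(t)|\lesssim(1+\Theta)\|\Lambda x(0)\|,\qquad 0\le t\le T.$$

*Proof.* The solution is classical, and $\dot x$ is a mild solution of the differentiated equation. Hence

$$\frac d{dt}\|\dot x\|^2=-2\gamma|\dot y|^2-2\dot\gamma\operatorname{Re}(\bar y\dot y)\le\frac{\dot\gamma^2}{2\gamma}|y|^2. \tag{3.4}$$

By (2.2), $\|\dot x(t)\|^2\le\|\dot x(0)\|^2+\Theta^2\|x(0)\|^2/4$. The identities $b_1u=\dot x_1-i\omega_1x_1$ and $i\Lambda x=\dot x-bu$ give $|u|+\|\Lambda x\|\lesssim\|\dot x\|+\|x\|$, and the claim follows. ∎

### 3.3 Regularity of the output error

We now turn to arbitrary gains. Put $w(t)=\int_0^tu$ and $g=y-w$, and write

$$g=h+\tilde g,\qquad h(t)=\sum_lb_lx_l(0)e^{i\omega_lt}.$$

If $\gamma$ has compact support, the Laplace transform of $\tilde g$ is $M\hat w$.

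Large gains can make $y$ and $w$ change arbitrarily fast. We show that their difference $g$ remains regular. Let $\operatorname{var}_pf$ be the supremum of $(\sum_n|f(t_{n+1})-f(t_n)|^p)^{1/p}$ over all partitions of $[0,1]$. Parts (a) and (b) below are forms of the classical embeddings between Besov and $p$-variation spaces [10].

**Proposition 3.2.** *Let $2\le p<\infty$.*

*(a) For $f\in C^1[0,1]$, we have $\operatorname{var}_pf\lesssim R^{1/p}(\|f\|_{L^p}+R^{-1}\|\dot f\|_{L^p})$.*

*(b) If $w$ is continuous, zero for $t\le0$ and constant for $t\ge1$, then $\|\hat w\|_R\lesssim R^{-1/p}\operatorname{var}_pw$, uniformly in $r\ge1$.*

*(c) Let $f\in L^1$ be supported in $[0,1]$, and put $\mathcal Ff(\xi)=\int fe^{i\xi t}dt$. Let $\mathcal J$ be an interval of length $R$. Suppose that at most $m$ of the points $\xi_n\in\mathcal J$, counted with multiplicity, lie in any unit interval. Then*

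$$\int_{\mathcal J}|\mathcal Ff|^2+\frac1m\sum_n|\mathcal Ff(\xi_n)|^2\lesssim R\,\|f\|_{L^1}\sup_{Q}\int_Q|f|,$$

*where $Q$ ranges over intervals of length $1/R$.*

**Lemma 3.3.** *Let $\alpha\ge1$ and $a=\min\{\alpha/2,2\}$. For every gain and every $\|x(0)\|\le1$,*

$$\operatorname{var}_pw\lesssim1\quad\text{for each }p>2,\qquad \|g\|_{H^a(0,1)}\lesssim1.$$

*Proof.* By causality, we may set $\gamma=0$ for $t>1$. We take $r=1$. Since $\operatorname{var}_p$ decreases with $p$, we may assume $1/p\ge1/2-\eta/2$. Put $Z=1+\operatorname{var}_pw$, which is finite because $u\in L^1$.

The identity $b_1w(t)=x_1(t)-x_1(0)-i\omega_1\int_0^tx_1$ shows that $|w|\lesssim1$. Together with Proposition 3.2(b), this gives

$$\|\hat w\|_R\lesssim\min\{1,R^{-1/p}Z\}\le R^{\eta-1/2}Z^{\theta_1},\qquad \theta_1=p(\tfrac12-\eta)<1. \tag{3.5}$$

The function $\psi(t)=x(t)-e^{i\Lambda t}x(0)$ has norm at most $2$, so $\int\|\hat\psi\|^2d\xi\lesssim1$. Its components satisfy $\hat\psi_k=b_ks\hat w/(s-i\omega_k)$. Choosing $\omega_k$ nearest to $\xi$, we obtain from Proposition 3.1 that

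$$|M\hat w|=\Big|\frac{i\omega_kb_k}s\hat\psi_k+M_k\hat w\Big|\lesssim\langle\xi\rangle^{-\alpha/2}\|\hat\psi\|+\langle\xi\rangle^{-\rho}|\hat w|. \tag{3.6}$$

Decompose $g=\sum_Rg_R$, where

$$g_R(t)=\sum_{l\in\mathcal B_R}b_lx_l(0)e^{i\omega_lt}+\frac1{2\pi}\int_{\mathcal J_R}M(s)\hat w(s)e^{st}d\xi.$$

Use the dual of (3.2), then (3.6) with $\rho=\eta$, and then (3.5). This gives

$$\|g_R\|_{L^2(0,1)}\lesssim R^{-1/2}Z^{\theta_1}.$$

The Cauchy–Schwarz inequality gives

$$\|g_R\|_{L^\infty(0,1)}\lesssim R^{-\nu/2}+\|M\|_R\|\hat w\|_R\lesssim R^{-\eta/2}Z.$$

Both bounds also hold for $\dot g_R/R$. Interpolating and applying Proposition 3.2(a), we find

$$\operatorname{var}_pg_R\lesssim R^{-\eta(1/2-1/p)}Z^{\theta_2},\qquad \theta_2=1-\frac{2(1-\theta_1)}p<1.$$

Summation over $R$ yields $\operatorname{var}_pg\lesssim Z^{\theta_2}$.

On the other hand, $\dot w=-\gamma(w+g)$ and $w(0)=0$. Therefore

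$$w(t)=-\int_0^\infty e^{-\zeta}G(\Gamma(t)-\zeta)\,d\zeta,$$

where $G(\zeta)=g(\min\{t:\Gamma(t)=\zeta\})$ for $0\le\zeta\le\Gamma(1)$, and $G(\zeta)=0$ for $\zeta<0$. A monotone change of time does not increase $p$-variation. By Minkowski's inequality,

$$\operatorname{var}_pw\le|g(0)|+\operatorname{var}_pg.$$

Thus $Z\lesssim Z^{\theta_2}$, and so $Z\lesssim1$.

Finally, $a-1/2<\min\{\nu,2\}$, so we can choose $\rho$ and $p>2$ with $a-\rho<1/p$. Then (3.6) and Proposition 3.2(b) bound $\langle\xi\rangle^aM\hat w$ in $L^2$. This bounds $\tilde g$ in $H^a(0,1)$. The dual of (3.2), interpolated between $L^2$ and $H^2$, gives

$$\|h\|_{H^a(0,1)}^2\lesssim\sum_l|\omega_l|^{2a}b_l^2|x_l(0)|^2\lesssim1.\qquad∎$$

### 3.4 Action of a gain on a single mode

Fix $0<\tau\le1$. On the triangle $0\le t<t'\le\tau$, define the measure

$$d\mu=\gamma(t)\gamma(t')e^{\Gamma(t)-\Gamma(t')}dt\,dt'.$$

For each $t_0\in[0,\tau]$,

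$$\mu\{t<t_0<t'\}=(1-e^{-\Gamma(t_0)})(1-e^{\Gamma(t_0)-\Gamma(\tau)})\le1. \tag{3.7}$$

Integrating over $t_0$ in an interval $Q$, we obtain

$$\int_{t,t'\in Q}(t'-t)\,d\mu\le|Q|. \tag{3.8}$$

For $\lambda\ge0$ and $t\in[0,\tau]$, put

$$\phi_\lambda(t)=-\int_t^\tau\gamma(t')e^{\Gamma(t)-\Gamma(t')-i\lambda t'}dt',\qquad v_\lambda=\dot\phi_\lambda,\qquad q_\lambda=e^{i\lambda t}v_\lambda.$$

We extend $v_\lambda$ and $q_\lambda$ by zero. Then $|\phi_\lambda|\le1$ and $v_\lambda=\gamma(\phi_\lambda+e^{-i\lambda t})$. Moreover,

$$q_\lambda(t)=q_0(t)+\int_t^\tau\big(1-e^{-i\lambda(t'-t)}\big)\gamma(t)\gamma(t')e^{\Gamma(t)-\Gamma(t')}dt', \tag{3.9}$$

where $q_0(t)=\gamma(t)e^{\Gamma(t)-\Gamma(\tau)}$ is nonnegative and has integral at most $1$.

**Lemma 3.4.** *For every gain,*

$$\int_0^\tau e^{-i\lambda t}u\,dt=-\int_0^\tau v_\lambda g\,dt. \tag{3.10}$$

*For $\lambda,\lambda'\ge0$ and every interval $Q$,*

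$$\|q_\lambda-q_{\lambda'}\|_{L^1}\le|\lambda-\lambda'|\tau,\qquad \int_Q|q_\lambda-q_{\lambda'}|\le2+|\lambda-\lambda'||Q|. \tag{3.11}$$

*For $\lambda\ge1$ and $0\le r\le1/\tau$, the function $V(s)=\int v_\lambda e^{st}dt$ satisfies*

$$|V|\lesssim\lambda,\qquad \|V\|_R^2\lesssim R\big(1+\tau\min\{R,\lambda\}\big). \tag{3.12}$$

*Proof.* We have $\frac d{dt}(\phi_\lambda w)=-v_\lambda g-e^{-i\lambda t}u$, and $\phi_\lambda w$ vanishes at both endpoints. This proves (3.10).

By (3.9), the integral over $Q$ in (3.11) is at most

$$\int_{t\in Q}\min\{2,|\lambda-\lambda'|(t'-t)\}\,d\mu.$$

Apply (3.8) to the pairs with $t'\in Q$, and (3.7) to the other pairs. When $Q=[0,\tau]$, only the former occur. This proves (3.11).

Taking $\lambda'=0$ gives $|V|\lesssim\lambda$. Together with Proposition 3.2(c), it also gives the second bound in (3.12) for $R\ge\lambda$. For $R<\lambda$, write

$$V(s)=-\phi_\lambda(0)-s\int_0^\tau\phi_\lambda e^{st}dt. \tag{3.13}$$

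If $R\le1/\tau$, then $|V|\lesssim1$ on $\mathcal J_R$. Otherwise $|s|\lesssim R$ there, and Plancherel's theorem gives $\|V\|_R^2\lesssim R+R^2\tau$. ∎

For $\alpha\ge2$, we also need the following scalar inequality, which exploits the dissipation in (2.2).

**Proposition 3.3.** *Let $y$ and $F$ be absolutely continuous on $[0,T]$. Suppose that $\dot y=f+u$ with $f,u\in L^1$, and that $\int_0^T|uy|\le1$. If $\lambda T\ge1$, then*

$$\Big|\int_0^Te^{-i\lambda t}u\,dt\Big|\lesssim\sqrt{\lambda T}+\|f-F\|_{L^1}+\lambda^{-1}\big(\|\dot F\|_{L^1}+\|F\|_{L^\infty}\big).$$

## 4 Proof of the main result

We first show that, under (A3), a typical high mode obeys a scalar recursion up to a small error, whatever the gain. In this case we may take $\sigma=\nu=1/2$ and $\eta=1/4$. For large $N$, the band $\mathcal B_N$ contains $\asymp N^{1/2}$ positive indices. Fix a set $\mathcal K_N$ of $\lceil N^{1/3}\rceil$ consecutive ones.

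**Lemma 4.1.** *Assume (A3). Let $N$ be sufficiently large and $N^{-1/5}\le\tau\le1$. For every gain on $[0,\tau]$, there are numbers $\varepsilon_k\ge0$, $k\in\mathcal K_N$, with arithmetic mean $O(N^{-1/14})$, such that every solution with $\|x(0)\|\le1$ satisfies*

$$\big|e^{-i\omega_k\tau}x_k(\tau)-(1-d_k)x_k(0)\big|\lesssim\varepsilon_k+\tau^{3/2}N^{1/1000},\qquad d_k=b_k^2\int_0^\tau q_{\omega_k}.$$

*Proof.* Set $\gamma=0$ for $t>\tau$, and put $\delta=10^{-4}$. By (2.3) and (3.10),

$$e^{-i\omega_k\tau}x_k(\tau)=x_k(0)-\sum_ld_{kl}x_l(0)-b_k\int_0^\tau v_{\omega_k}\tilde g, \tag{4.1}$$

where

$$d_{kl}=b_kb_l\int_0^\tau q_{\omega_k}e^{i(\omega_l-\omega_k)t}dt,\qquad d_{kk}=d_k.$$

**(A) The last term of (4.1).** Take $r=1/\tau$ and $\lambda=\omega_k$. Laplace inversion gives

$$\int v_{\omega_k}\tilde g\,dt=\frac1{2\pi}\int VM\hat w\,d\xi.$$

By Lemma 3.3 and Propositions 3.1 and 3.2(b),

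$$\|\hat w\|_R\lesssim R^{-1/2+\delta},\qquad |M|\lesssim\tau+\langle\xi\rangle^{-2/5},\qquad \|M\|_R\lesssim R^{1/4}.$$

We bound the integral over $\mathcal J_R$ using (3.12).

- For $R\le N^{1/2}$, we have $\|V\|_R\lesssim R$ and $|M|\lesssim1$. The integral is $O(R^{1/2+\delta})$.
- For $N^{1/2}<R\le N^5$, we have $\|V\|_R\lesssim\sqrt{RN\tau}$ and $|M|\lesssim\tau$. The integral is $O(N^{1/2}\tau^{3/2}R^\delta)$.
- For $R>N^5$, we use $|V|\lesssim N$ and the bound on $\|M\|_R$. The integral is $O(NR^{-1/4+\delta})$.

Since $b_k\asymp N^{-1/2}$, the last term of (4.1) is $O(N^{-1/6}+\tau^{3/2}N^{5\delta})$.

**(B) The terms with $l\ne k$.** We estimate $\sum_{l\ne k}|d_{kl}|^2$ band by band.

For $R\le N^{5/6}$, formulas (3.13) and (3.2) bound the contribution of $\mathcal B_R$ by $O(R/N)$. For $R>N^4$, the bound $\|q_{\omega_k}\|_{L^1}\lesssim N$ and (3.1) give $O(NR^{-1/2})$. These two ranges contribute $O(N^{-1/6})$ in total.

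Now let $N^{5/6}<R\le N^4$. Fix one frequency $\lambda$ with index in $\mathcal K_N$. Then $|\omega_k-\lambda|\lesssim N^{5/6}$ for all $k\in\mathcal K_N$. Hence the differences $\omega_l-\omega_k$, with $l\in\mathcal B_R$ and $k\in\mathcal K_N$, lie in $O(1)$ intervals of length $R$.

Split $q_{\omega_k}=(q_{\omega_k}-q_\lambda)+q_\lambda$. For each $k$, estimate (3.11) and Proposition 3.2(c) bound the contribution of the first part by a constant times

$$\frac1{NR}\cdot R\cdot N^{5/6}=N^{-1/6}.$$

The second part does not depend on $k$, so we sum over $k$ and $l$ together. By (A3), $\omega_j=\vartheta'n_j^2+O(1)$, where the integers $n_j$ form an increasing arithmetic progression. Requiring $\omega_l-\omega_k$ to lie in a given unit interval leaves $O(1)$ possible values for the integer $n_k^2\mp n_{|l|}^2$. For $l\ne k$, this integer is nonzero and of size $O(N^4)$.

A nonzero integer $n$ has $O_\epsilon(|n|^\epsilon)$ representations as a sum or difference of two squares, by the divisor bound [7, Theorems 278 and 315]. Each unit interval therefore contains $O(N^\delta)$ of the differences with $l\ne k$.

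By (3.11), $\|q_\lambda\|_{L^1}\lesssim N$, and $\int_Q|q_\lambda|\lesssim N^{1/6}$ when $|Q|=1/R$. Proposition 3.2(c) bounds the mean over $k$ of the second contribution by a constant times

$$\frac{N^\delta}{N^{1/3}}\cdot\frac1{NR}\cdot R\cdot N\cdot N^{1/6}=N^{\delta-1/6}.$$

There are $O(\log N)$ bands in this range. Thus $\sum_{l\ne k}|d_{kl}|^2$ has mean $O(N^{-1/7})$ over $\mathcal K_N$. The lemma follows with

$$\varepsilon_k=N^{-1/6}+\Big(\sum_{l\ne k}|d_{kl}|^2\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 2.1.*

**(i)** Take $L$ and $\theta$ from Lemma 3.1, and choose an integer $m$ with $(1-\theta)^m\le1/8$. In a *sweep of height* $N$, the gain rises from $1$ to $N$ and returns to $1$, with

$$|\dot\gamma|=\gamma^{2-\alpha}/L.$$

Define $\gamma_*$ by performing $m$ sweeps of height $2^J$ for $J=1,2,\dots$ in turn. Let $t_J$ be the end of stage $J$, with $t_0=0$. Then

$$t_J\asymp2^{J(\alpha-1)}\ \ (\alpha>1),\qquad t_J\asymp J^2\ \ (\alpha=1),\qquad t_J\asymp J\ \ (\alpha<1).$$

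Let $\|\Lambda x(0)\|\le1$ and $\alpha_0=\min\{\alpha,1\}$. Lemma 3.2 applies on $[0,t_J]$ with $\Theta=2^{J(1-\alpha_0)}$. It gives $\|(I-P_{2^J})x(t)\|\lesssim2^{-\alpha_0J}$ on that interval. For $\alpha\ge1$, it also gives the bound on $u$.

Apply Lemma 3.1 to the rising parts of stage $J$, and (2.2) to the falling parts. We obtain

$$\|x(t_J)\|^2\le\tfrac18\|x(t_{J-1})\|^2+O(4^{-\alpha_0J}).$$

By induction, $\|x(t_J)\|\lesssim2^{-\alpha_0J}$. The three rates follow because $\|x(t)\|$ is nonincreasing. Convergence for all initial errors in $H$ follows from (2.2) and density.

**(ii)** By monotonicity, it suffices to consider integer times $T\ge1$. Let $x(0)=\mathbf e_k$ with $\lambda=\omega_k\ge2$. We claim that

$$\Big|\int_0^Te^{-i\lambda t}u\,dt\Big|\lesssim\sqrt{\lambda T}+T\lambda^{1-a}. \tag{4.2}$$

By (2.2), Lemmas 3.3 and 3.4 can be applied from any initial time.

If $1<\alpha<2$, then $1/2<a<1$. Estimate (3.12) with $\tau=1$ and $r=0$ gives

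$$\|v_\lambda\|_{H^{-a}(\mathbb R)}^2\lesssim\sum_RR^{1-2a}\min\{R,\lambda\}\lesssim\lambda^{2-2a}.$$

By (3.10) and Lemma 3.3, each unit interval contributes $O(\lambda^{1-a})$ to (4.2).

If $\alpha\ge2$, then $f=\dot g=\dot y-u$ is bounded in $H^{a-1}$ on every unit interval, and $0\le a-1\le1$. Hence

$$\|f(\cdot+\zeta)-f\|_{L^1(0,T)}\lesssim T\zeta^{a-1},\qquad 0<\zeta\le\tfrac12.$$

The function $F(t)=\lambda\int_t^{t+1/\lambda}f$ therefore satisfies

$$\|f-F\|_{L^1}+\lambda^{-1}\|\dot F\|_{L^1}\lesssim T\lambda^{1-a},\qquad \|F\|_{L^\infty}\lesssim\lambda.$$

Since $\int|uy|\le1/2$ by (2.2), Proposition 3.3 gives (4.2).

Note that $\varkappa=\alpha/2+a-1\le\alpha-1$. From (2.3) and (4.2),

$$|x_k(T)|\ge1-O\big(\sqrt{T\lambda^{-\varkappa}}+T\lambda^{-\varkappa}\big).$$

By the upper bound in (A1), we can choose $k$ so that $\lambda\asymp T^{1/\varkappa}$ and the right-hand side is at least $1/2$. Then $E_\gamma(T)\ge1/(2\lambda)$.

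**(iii)** For $k\in\mathcal K_N$, formula (3.9) gives

$$0\le\operatorname{Re}d_k\lesssim N^{-1}+S_N,\qquad S_N=\int\min\{N^{-1},N(t'-t)^2\}\,d\mu.$$

The sum of the integrands over all dyadic $N$ is at most $4(t'-t)$. By (3.8),

$$\sum_NS_N\le4\tau. \tag{4.3}$$

Thus the total damping available to all bands is bounded independently of the gain.

Fix $T\ge1$ and a large integer $J$. Divide $[0,T]$ into $n=\lceil T2^{J/21}\rceil$ intervals of equal length $\tau\asymp2^{-J/21}$. We mark quantities belonging to the $i$-th interval by a superscript $(i)$. Lemma 4.1 applies on each interval for all $N\in\{2^J,\dots,2^{2J-1}\}$.

By (4.3), one of these $J$ values of $N$ satisfies $\sum_iS_N^{(i)}\le4T/J$. For this $N$, averaging over $\mathcal K_N$ gives an index $k$ with

$$\sum_i\big(\varepsilon_k^{(i)}+\tau^{3/2}N^{1/1000}\big)\lesssim nN^{-1/14}+T\tau^{1/2}2^{J/500}\lesssim T2^{-J/50}.$$

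We also have

$$\sum_i\operatorname{Re}d_k^{(i)}\lesssim\frac nN+\frac TJ\lesssim\frac TJ.$$

Each term of the last sum is $O(N^{-1}+\tau)$, so it lies in $[0,1/2]$ when $J$ is large.

Take $x(0)=\mathbf e_k$ and iterate Lemma 4.1, using $|1-d|\ge e^{-2\operatorname{Re}d}$ for $0\le\operatorname{Re}d\le1/2$. This gives

$$|x_k(T)|\ge e^{-K_1T/J}-K_2T2^{-J/50},$$

with $K_1$ and $K_2$ independent of $\gamma$, $T$ and $J$. Choose $J=\lceil K_3\sqrt T\rceil$ with $K_3$ sufficiently large. Then $|x_k(T)|\ge\frac12e^{-\sqrt T}$. Since $\omega_k<2^{2J}$, we conclude that

$$E_\gamma(T)\ge2^{-2J-1}e^{-\sqrt T}\ge e^{-K\sqrt T}.\qquad∎$$

**Remark 4.1.** For $\alpha<1$, dropping local integrability gives exponential stability in the norm of $H$ itself, which [6] excludes for constant gains. The solution of $\dot\gamma=\gamma^{2-\alpha}/L$ with $\gamma(0)=1$ is

$$\gamma(t)=(1-t/T)^{-1/(1-\alpha)},\qquad T=L/(1-\alpha).$$

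The right-hand side of (3.4) is $O\big(\dot\gamma^2\gamma^{-3}(\|\dot x\|^2+\|x\|^2)\big)$, and $\int_0^T\dot\gamma^2\gamma^{-3}<\infty$. By Gronwall's inequality, $x(T-)$ exists for $x(0)\in D(\Lambda)$. By (2.2) and density, it exists for every $x(0)$. Letting $N\to\infty$ in Lemma 3.1 gives $\|x(T-)\|^2\le(1-\theta)\|x(0)\|^2$. It remains to repeat this gain periodically.

## 5 An illustrative example

Consider the hinged beam $W_{tt}+\vartheta^2W_{\zeta\zeta\zeta\zeta}=0$ on $0<\zeta<\pi$. As the output, take its angular momentum about one end:

$$Y=\int_0^\pi(\pi-\zeta)W_t\,d\zeta.$$

Let $W_j$ be the coefficients of $W$ in the orthonormal sine basis, and put $z_j'=\dot W_j$ and $z_j''=-\omega_jW_j$. Then $\omega_j=\vartheta j^2$ and $c_j=\sqrt{2\pi}/j$. These are the data of the example in [13], and (A1)–(A3) hold.

With a constant gain, the time needed to reach $E_\gamma\le\epsilon$ is of order $1/\epsilon$. By Theorem 2.1,

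$$\inf_\gamma\ \inf\{t:E_\gamma(t)\le\epsilon\}\asymp\log^2(1/\epsilon)\qquad(\epsilon\to0).$$

The single gain $\gamma_*$ attains this order for all small $\epsilon$. Its logarithm is a zigzag with slopes $\pm1/L$ and growing peaks.

For the same frequencies and $c_j=j^{-\alpha}$ with $\alpha>1/2$, the rates are as follows.

| Range of $\alpha$ | Constant gain | Gain $\gamma_*$ | Lower bound for all gains |
|---|---|---|---|
| $1/2<\alpha<1$ | $t^{-1/\alpha}$ | $e^{-t/K}$ | not studied |
| $\alpha=1$ | $t^{-1}$ | $e^{-\sqrt t/K}$ | $e^{-K\sqrt t}$ |
| $1<\alpha\le4$ | $t^{-1/\alpha}$ | $t^{-1/(\alpha-1)}$ | $t^{-1/(\alpha-1)}$ |
| $\alpha>4$ | $t^{-1/\alpha}$ | $t^{-1/(\alpha-1)}$ | $t^{-2/(\alpha+2)}$ |

All these rates assume exact measurements.

## Appendix

*Proof of Proposition 3.1.* The upper bound in (A1) gives $|\omega_k|\asymp\langle\xi\rangle$. Fix $\epsilon\le\min\{1/4,\omega_1/2\}$ so small that $\epsilon\le|\omega_k|/\langle\xi\rangle\le1/\epsilon$ for all $\xi$. We split $M_k$ into three parts and use (3.1).

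- If $|\omega_l|<\epsilon\langle\xi\rangle$, the terms $l$ and $-l$ add up to $-2\omega_l^2b_l^2/(s^2+\omega_l^2)$. Their total is $\lesssim\langle\xi\rangle^{-2}\sum_{R\lesssim\langle\xi\rangle}R^{2-\nu}\lesssim\langle\xi\rangle^{-\rho}$.
- If $|\omega_l|>\langle\xi\rangle/\epsilon$, each term is $O(b_l^2)$. Their total is $O(\langle\xi\rangle^{-\nu})$.
- Among the remaining frequencies other than $\omega_k$, the $n$-th nearest to $\xi$ is at distance $\gtrsim n\langle\xi\rangle^\sigma$. These terms contribute $O(\langle\xi\rangle^{-\nu}\log(2\langle\xi\rangle))$.

This proves the bound on $M_k$.

The first sum in (3.3) equals $(1-b_k^2+M_k(i\omega_k))/\omega_k$. The same splitting bounds the second sum by $O(|\omega_k|^{-2}+|\omega_k|^{-\alpha-2\sigma})$, which is $O(|\omega_k|^{-1-\sigma})$.

Finally, $\int|s-i\omega_k|^{-2}d\xi\le\pi$ for $r\ge1$. Only $O(R^{1-\sigma})$ frequencies are nearest to points of $\mathcal J_R$. For $\alpha\ge1$, it follows that

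$$\|M\|_R^2\lesssim R^{3-2\alpha-\sigma}+R^{1-2\eta}\lesssim R^{1-2\eta}.\qquad∎$$

*Proof of Proposition 3.2.* (a) Divide $[0,1]$ into $R$ equal cells $Q$. The increments of a partition that lie within one cell contribute at most $(\int_Q|\dot f|)^p$ to the sum of $p$-th powers. Each cell contains $O(1)$ endpoints of the other increments. Thus

$$(\operatorname{var}_pf)^p\lesssim\sum_Q\Big(\sup_Q|f|^p+\Big(\int_Q|\dot f|\Big)^p\Big)\lesssim R\|f\|_{L^p}^p+R^{1-p}\|\dot f\|_{L^p}^p.$$

(b) Put $\zeta=1/R$ and $w_r(t)=e^{-rt}w(t)$. Summing along arithmetic progressions of step $\zeta$ gives

$$\int|w(t+\zeta)-w(t)|^pdt\le\zeta(\operatorname{var}_pw)^p.$$

The integrand is supported in $[-\zeta,1]$, and $\sup|w|\le\operatorname{var}_pw$. Hence

$$\|w_r(\cdot+\zeta)-w_r\|_{L^2}\lesssim\big(\zeta^{1/p}+r^{-1/2}\min\{1,r\zeta\}\big)\operatorname{var}_pw\lesssim\zeta^{1/p}\operatorname{var}_pw.$$

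For $R\ge2$, we have $|e^{i\xi\zeta}-1|\gtrsim1$ on $\mathcal J_R$, and the claim follows from Plancherel's theorem. For $R=1$, use $\|w_r\|_{L^2}\le\sup|w|$.

(c) After multiplying $f$ by a unimodular exponential, we may assume $\mathcal J\subset[-R,R]$. Put $f_R(t)=R\int_t^{t+1/R}f$. Then $|\mathcal Ff_R|\ge|\mathcal Ff|/2$ on $\mathcal J$, and

$$\|f_R\|_{L^2}^2\le\|f_R\|_{L^1}\|f_R\|_{L^\infty}\le R\|f\|_{L^1}\sup_Q\int_Q|f|.$$

Plancherel's theorem bounds the integral. For the sum, split the points into $O(m)$ families that are $1$-separated, and apply (3.2) to $f_R$. ∎

*Proof of Proposition 3.3.* Treating real and imaginary parts separately, we may assume that all functions are real. We first show that, for any phase $t_0$ and without any restriction on $\int|uy|$,

$$\Big|\int_0^Tu\cos(t-t_0)\,dt\Big|\lesssim\mathcal R:=1+T+\int_0^T\big(|uy|+|f-F|+|\dot F|\big)+\|F\|_{L^\infty}. \tag{A.1}$$

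Put $S=\sqrt{1+F^2}$ and $\zeta=y/S$. Then $|\zeta|\le|y|$, $|\dot S|\le|\dot F|$, and

$$S\dot\zeta=F+(f-F)+u-\zeta\dot S.$$

Choose a bounded $C^1$ function $\Psi$ with $0\le\Psi'(\zeta)\le|\zeta|$, such that $\Psi'(\zeta)=|\zeta|$ for $|\zeta|\le2$ and $\Psi'(\zeta)=0$ for $|\zeta|\ge3$. Then

$$\frac d{dt}\big(F\Psi(\zeta)\big)=\frac{F^2}S\Psi'(\zeta)+O\big(|uy|+|f-F|+|\dot F|\big).$$

Since $F^2/S\ge S-1$, integration gives $\int_0^TS\Psi'(\zeta)\lesssim\mathcal R$.

Next, let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$\Xi=\chi(\zeta)\big(y\cos(t-t_0)-F\sin(t-t_0)\big).$$

We have $|\Xi|\lesssim S$, and

$$|\chi(\zeta)y|\lesssim S\Psi'(\zeta),\qquad |\chi'(\zeta)|\lesssim\Psi'(\zeta),\qquad |1-\chi(\zeta)|\lesssim|y|.$$

Differentiation therefore gives

$$|\dot\Xi-u\cos(t-t_0)|\lesssim S\Psi'(\zeta)+|uy|+|f-F|+|\dot F|.$$

Integrating this inequality proves (A.1).

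Finally, put $\epsilon=(\lambda T)^{-1/2}$. Apply (A.1) on $[0,\lambda T]$ to $\epsilon^{-1}y(t/\lambda)$, with $u$, $f$ and $F$ evaluated at $t/\lambda$ and divided by $\epsilon\lambda$. Multiplying by $\epsilon$ and taking $t_0=0$ and $t_0=\pi/2$ gives the assertion. ∎
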